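\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nr}{\C^{n\times r}}
\newcommand{\nk}{\C^{n\times k}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of the Balan--Dock stability theorem\\ for matrix frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval with matrix frames asks for a matrix $z\in\nr$, up to a unitary factor on the right, from the data $\beta(z)=(\tr A_jzz^*)_{j=1}^m$. Balan and Dock described the global and local lower Lipschitz bounds of $\beta$ through eigenvalues of explicit matrices. We give a short, self-contained proof of all nine parts of their theorem. It rests on an exact formula for difference quotients at the midpoint of a pair and on the spectrum of one diagonal operator, and it needs no remainder estimates. One of their inequalities comes out with a better constant. We also correct two normalizations in the original statement and show that the corrections are necessary.
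\end{abstract}

\section{Introduction}
Let $n\ge r\ge1$. We regard $\nr$ and the space $\Sym(\C^n)$ of Hermitian matrices as real Hilbert spaces, with inner product $\langle x,y\rangle=\Re\tr(x^*y)$ and norm $\|\cdot\|$. The nuclear norm is written $\|\cdot\|_1$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order. Call $x,y\in\nr$ equivalent if $x=yU$ for some $U\in U(r)$; the equivalence classes are the fibers of the map $\pi(x)=xx^*$. Matrices $A_1,\dots,A_m\in\Sym(\C^n)$ determine a linear map and an analysis map,
\begin{align}
\A(W)=\big(\langle A_j,W\rangle\big)_{j=1}^m,\qquad \beta(z)=\A(zz^*).
\end{align}
They form a \emph{frame} when $\sum_jA_j$ is positive definite, and they are \emph{generalized phase retrievable} when $\beta$ is injective on $\nr/U(r)$. The stability of recovery is measured by
\begin{align}\label{a0}
a_0=\inf_{x,y\in\nr}\frac{\|\beta(x)-\beta(y)\|^2}{\|\pi(x)-\pi(y)\|^2}
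\end{align}
and by local versions of this constant.

For $r=1$ the subject is well developed: see \cite{BCE} for injectivity, \cite{BZ,EM} for stability, \cite{WX} for general Hermitian measurements, and \cite{NPSY,PHH} for the reduction of the optimal constant to orthogonal pairs. For general $r$, Balan and Dock \cite[Theorem 4.6]{BD} showed that $a_0$ is an infimum of local bounds, expressed it as a minimum of eigenvalues over $U(n)$, and computed the local bounds for a second distance $d$. Among later works, \cite{CI} proves stability results for super operators and \cite{SX} finds optimal condition numbers for positive semidefinite measurements. The only earlier proof of the Balan--Dock theorem that we know of is the original one.

That proof expands difference quotients about a fixed base point $z$ and controls the higher order terms. For this it introduces three auxiliary families of subspaces with a decomposition lemma, a continuity lemma drawn from a Lipschitz embedding inequality, and a bound on a cubic term through the condition number of $z$. Further computations identify a null space in real symplectic coordinates and compare the two kinds of local bound. Our purpose is to prove the theorem without this apparatus. The paper is arranged as follows.
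\begin{itemize}
\item In Section \ref{sec:dist} we recall that $d(x,y)=\|x-y\|\,\|x+y\|$ when the pair is aligned, meaning that $x^*y\ge0$.
\item In Section \ref{sec:geom} we diagonalize $D\pi(z)D\pi(z)^*$. This one step yields the tangent space, the horizontal space and the constants in all the comparison inequalities.
\item In Section \ref{sec:lip} we state the result as Theorem \ref{thm:main}. The main change in its proof is to align two nearby points \emph{with each other} and to work at their midpoint. Their difference is horizontal there, and the difference quotient for $d$ is exactly a Rayleigh quotient. The local bounds then follow from continuity of eigenvalues.
\end{itemize}
The proofs are in the appendices and use only elementary linear algebra and compactness.

The ingredients are known. The midpoint substitution is standard for $r=1$, and \cite{BD} uses it for part (i) of the theorem, though not for the local bounds. Our arguments for (iii) and (viii) also follow \cite{BD}. Tangent vectors are written as multiples of differences of states in \cite{HMW}. Alignment is the solution of the Procrustes problem \cite{Sch}. The horizontality of aligned segments and the Lyapunov operator in \eqref{lyap} belong to Bures--Wasserstein geometry; see \cite{BJL,MA} and the proof of \cite[Theorem 3.4]{BD}. Singular value bounds for $D\pi(z)$ appear in Riemannian optimization \cite{LLZ,ZHVZ}. What we add is the observation that these facts suffice for the whole theorem.

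One reason to study $a_0$ comes from quantum tomography. A mixed state of rank at most $r$ is a matrix $zz^*$ with $\|z\|=1$, and $\beta(z)$ lists the expected values of the observables $A_j$. If $a_0>0$, two such states whose data differ by $\epsilon$ are at Frobenius distance at most $\epsilon/\sqrt{a_0}$.

A few conventions apply throughout. Dimensions, orthogonal complements and adjoints in spaces of matrices refer to the real structure. Infima of quotients omit arguments at which the denominator vanishes. References to \cite{BD} are to the arXiv text of September 2021. As printed there, parts (iii) and (viii) lack a factor $\sqrt2$ in one block of a matrix, and part (iv) lacks the normalization $\|z\|=1$. We prove the corrected statements; Remarks \ref{rem:Q} and \ref{rem:iv} show that the printed ones fail.

\section{Relevant distances and aligned representatives}\label{sec:dist}
Besides $\|\pi(x)-\pi(y)\|$, the theorem involves the following distance from \cite{BD}. It is symmetric and depends only on the equivalence classes. We will not need its triangle inequality.

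\begin{definition}
For $x,y\in\nr$ let
\[
d(x,y)=\min_{U\in U(r)}\|x-yU\|\,\|x+yU\|.
\]
We say that $x$ and $y$ are \emph{aligned} if $x^*y$ is Hermitian and positive semidefinite.
\end{definition}

\begin{proposition}\label{prop:align}
Let $x,y\in\nr$. Some matrix equivalent to $y$ is aligned with $x$, and
\begin{align}\label{dformula}
d(x,y)^2=(\|x\|^2+\|y\|^2)^2-4\|x^*y\|_1^2.
\end{align}
If $x$ and $y$ are aligned, then $\|x-y\|\le\|x-yU\|$ for all $U\in U(r)$, and
\begin{align}\label{daligned}
d(x,y)=\|x-y\|\,\|x+y\|\ge\|x-y\|\,\|x\|.
\end{align}
\end{proposition}
\begin{proof}
See \ref{proof:align}.
\end{proof}

\section{Geometry of the map $\pi$}\label{sec:geom}
\begin{definition}
For $z\in\nr$ let $L_z=D\pi(z):\nr\to\Sym(\C^n)$, so that
\[
L_zw=zw^*+wz^*.
\]
The \emph{tangent space} at $z$ is $T_z=\Ran L_z$, and the \emph{horizontal space} is $H_z=(\ker L_z)^\perp$. The same notation applies to matrices with any number of columns.
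\end{definition}

Since $\pi$ is quadratic, its increments are given exactly by its derivative at the midpoint. Indeed, multiplying out gives
\begin{align}\label{chord}
\pi(x)-\pi(y)=L_c(x-y),\qquad c=\tfrac12(x+y).
\end{align}
The next proposition contains everything else that we need about $L_z$.

\begin{proposition}\label{prop:L}
Let $z\in\nr$ have rank $k>0$, and choose $[U_1|U_2]\in U(n)$ with $\Ran U_1=\Ran z$.
\begin{enumerate}[(a)]
\item $T_z=\{W\in\Sym(\C^n):U_2^*WU_2=0\}$, and $\dim T_z=2nk-k^2$.
\item For $w\in H_z$ we have $2\sigma_k(z)^2\|w\|^2\le\|L_zw\|^2\le4\sigma_1(z)^2\|w\|^2$.
\item If $k=r$, then $\dim\ker L_z=k^2$ and $H_z=\{w:z^*w\text{ is Hermitian}\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \ref{proof:L}.
\end{proof}

By (a), $T_z$ is the tangent space to the positive semidefinite matrices of rank $k$ as given in \cite[(3.4)]{BD}. For $z$ of full column rank, $H_z$ is the space called $H_{\pi,z}$ there.

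\section{Computation of the lower Lipschitz bounds}\label{sec:lip}
In the following definitions $z\in\nr$ has rank $k>0$, and $\hat z\in\nk$ is chosen so that $z$ is equivalent to $[\hat z|0]$. Thus $z$ and $\hat z$ have the same range and the same nonzero singular values.

\begin{definition}\label{def:local}
Put
\[
q(W)=\frac{\|\A(W)\|^2}{\|W\|^2},\qquad \rho(x,y)=\frac{\|\beta(x)-\beta(y)\|^2}{d(x,y)^2}.
\]
With $x,y$ ranging over $\nr$, the global bounds are $a_0=\inf q(\pi(x)-\pi(y))$ and $\hat a_0=\inf\rho(x,y)$. The local bounds are
\begin{align*}
a_1(z)&=\lim_{R\to0}\ \inf_{\|\pi(x)-\pi(z)\|<R}q(\pi(x)-\pi(z)),&
\hat a_1(z)&=\lim_{R\to0}\ \inf_{\substack{d(x,z)<R\\ \rank x\le k}}\rho(x,z),\\
a_2(z)&=\lim_{R\to0}\ \inf_{\substack{\|\pi(x)-\pi(z)\|<R\\ \|\pi(y)-\pi(z)\|<R}}q(\pi(x)-\pi(y)),&
\hat a_2(z)&=\lim_{R\to0}\ \inf_{\substack{d(x,z),\,d(y,z)<R\\ \rank x,\,\rank y\le k}}\rho(x,y).
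\end{align*}
Their infinitesimal counterparts are
\[
a(z)=\min_{W\in T_z\setminus\{0\}}q(W),\qquad
\hat a(z)=\min_{\substack{w\in H_{\hat z}\\ \|w\|=1}}\|\A(L_{\hat z}w)\|^2.
\]
The choice of $\hat z$ is immaterial, because $L_{\hat zU}(wU)=L_{\hat z}w$ for $U\in U(k)$.
\end{definition}

\begin{definition}\label{def:Q}
For a complex matrix $B$, let $\mu(B)$ stack the columns of $\left[\begin{smallmatrix}\Re B\\ \Im B\end{smallmatrix}\right]$ into one vector. For $B\in\Sym(\C^k)$, let $\tau(B)\in\R^{k^2}$ list the diagonal entries of $B$, followed by $\sqrt2$ times the real and imaginary parts of the entries above the diagonal. Both maps are linear isometries. Given $U=[U_1|U_2]\in U(n)$ with $U_1\in\nk$, set
\begin{align}\label{Qdef}
\Phi_U(W)=\begin{bmatrix}\tau(U_1^*WU_1)\\ \sqrt2\,\mu(U_2^*WU_1)\end{bmatrix}\in\R^{2nk-k^2},
\qquad Q_U=\sum_{j=1}^m\Phi_U(A_j)\Phi_U(A_j)^T.
\end{align}
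We write $Q_z$ for any $Q_U$ with $\Ran U_1=\Ran z$. Finally, set
\begin{align}
F_j=I_k\otimes\begin{bmatrix}\Re A_j&-\Im A_j\\ \Im A_j&\Re A_j\end{bmatrix},
\qquad \hat Q_z=4\sum_{j=1}^mF_j\,\mu(\hat z)\mu(\hat z)^TF_j.
\end{align}
\end{definition}

The parts of the theorem are numbered as in \cite[Theorem 4.6]{BD}.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_m\in\Sym(\C^n)$. The following hold for every $z\in\nr$ of rank $k>0$.
\begin{enumerate}[(i)]
\item $a_0=\inf_{x\in\nr\setminus\{0\}}a(x)$.
\item $a_0\le a_2(z)\le a_1(z)\le a(z)$. Hence $a_0=\inf_{x\ne0}a_1(x)=\inf_{x\ne0}a_2(x)$.
\item $a(z)=\lambda_{2nk-k^2}(Q_z)$.
\item If $r=1$, then $2\|z\|^2a(z)\le\hat a(z)\le4\|z\|^2a(z)$, and $\inf_{\|x\|=1}\hat a(x)>0$ whenever the $A_j$ are generalized phase retrievable. If $r>1$, then $\inf_{\|x\|=1}\hat a(x)=0$ and $\hat a_0=0$.
\item $\displaystyle\hat a_1(z)=\hat a_2(z)=\frac{\hat a(z)}{4\|z\|^2}$.
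\item $\hat a(z)=\lambda_{2nk-k^2}(\hat Q_z)$.
\item $\displaystyle\frac{\hat a(z)}{4\|z\|^2}\le\frac{\hat a(z)}{4\sigma_1(z)^2}\le a(z)\le\frac{\hat a(z)}{2\sigma_k(z)^2}$.
\item With $U\in U(n)$ split after its first $r$ columns, $\lambda_{2nr-r^2}(Q_U)$ is continuous in $U$, and
\[
a_0=\min_{U\in U(n)}\lambda_{2nr-r^2}(Q_U).
\]
\item $\displaystyle\frac14\inf_{x^*x=I_r}\hat a(x)\le a_0\le\frac12\inf_{x^*x=I_r}\hat a(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{proof:main}.
\end{proof}

The bound with $\sigma_1(z)$ in (vii) improves the one with $\|z\|$ in \cite{BD} by a factor of up to $k$. The two remarks below account for the other differences from the original statement. They play no part in the proof.

\begin{remark}\label{rem:Q}
The matrix in \cite[Definition 4.4]{BD}, which we call $Q_z^\circ$, omits the $\sqrt2$ in \eqref{Qdef}. Thus $Q_z=SQ_z^\circ S$ with $S=\diag(I_{k^2},\sqrt2\,I_{2k(n-k)})$, and (iii) gives
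\[
\lambda_{2nk-k^2}(Q_z^\circ)\le a(z)\le2\lambda_{2nk-k^2}(Q_z^\circ).
\]
The factor $2$ can occur. Take $n=2$ and $r=1$, let $X,Y,Z$ be the Pauli matrices, and use the four matrices
\begin{align}\label{example}
\tfrac1{2\sqrt2}(I+\epsilon_1X+\epsilon_2Y+\epsilon_3Z),\qquad \epsilon_i=\pm1,\quad\epsilon_1\epsilon_2\epsilon_3=1.
\end{align}
They sum to $\sqrt2\,I$ and are an orthonormal basis of $\Sym(\C^2)$. Hence $a(z)=a_0=1$ and $Q_z=I_3$, whereas $Q_z^\circ=\diag(1,\frac12,\frac12)$. So (iii) and (viii) are false with $Q_z^\circ$ in place of $Q_z$. The invertibility criterion in \cite[Theorem 4.14]{BD} is unaffected.
\end{remark}

\begin{remark}\label{rem:iv}
In \cite{BD} the infimum in (iv) runs over all $x\neq0$. That infimum vanishes even for $r=1$, since $\hat a(tx)=t^2\hat a(x)$, so a normalization is needed. Also, the constant factor between $\hat a$ and $a$ asserted there for $r=1$ must be read as a two-sided bound, even on the unit sphere. To see this, append $\pm X/2$ and $\pm Y/2$ to the frame \eqref{example}, so that $\|\A(W)\|^2=\|W\|^2+2|W_{12}|^2$. At $z=e_1$ we have $a(z)=1$ and $\|\A(L_zw)\|^2=4\|w\|^2$ on $H_z$, so $\hat a(z)=4$. At $z=(e_1+e_2)/\sqrt2$ the horizontal vector $w=(e_1-e_2)/\sqrt2$ gives $L_zw=\diag(1,-1)$, so $a(z)=1$ and, by (vii), $\hat a(z)=2$. In particular both constants in (vii) are attained.
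\end{remark}

\section{Conclusion}
The lower Lipschitz bounds of $\beta$ come from the fact that every chord of $\pi$ is a tangent vector at the midpoint. For the Frobenius distance this equates the global bound with the least infinitesimal one. For $d$, alignment makes the difference of the two points horizontal at the midpoint, and the local bounds follow. The two distances behave differently because the least nonzero singular value of $L_z$ tends to zero as $z$ approaches a matrix of lower rank. This is an instance of a general obstruction for differentiable invariants \cite{CIM,Qad}. The other results of \cite{BD}, such as those on embeddings, on the Whitney stratification and on the square root map $\alpha$, are neither used nor reproved here.

\appendix

\section{Proofs for Section \ref{sec:dist}}
\subsection{Proof of Proposition \ref{prop:align}}\label{proof:align}
\begin{proof}
Let $x^*y=V_1\Sigma V_2^*$ be a singular value decomposition. Then $yV_2V_1^*$ is aligned with $x$. For every $U\in U(r)$,
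\[
|\langle x,yU\rangle|\le|\tr(\Sigma V_2^*UV_1)|\le\tr\Sigma=\|x^*y\|_1,
\]
and $\langle x,yU\rangle=\|x^*y\|_1$ whenever $yU$ is aligned with $x$. All the claims now follow from
\[
\|x\pm yU\|^2=\|x\|^2+\|y\|^2\pm2\langle x,yU\rangle.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:geom}}
\subsection{Proof of Proposition \ref{prop:L}}\label{proof:L}
\begin{proof}
For Hermitian $W$ we have $\langle W,L_zw\rangle=2\langle Wz,w\rangle$. Therefore
\begin{align}\label{lyap}
L_z^*W=2Wz,\qquad L_zL_z^*W=2(zz^*W+Wzz^*).
\end{align}
Choose an orthonormal basis of $\C^n$ in which $zz^*=\diag(\sigma_1^2,\dots,\sigma_n^2)$, where $\sigma_i=0$ for $i>k$. In this basis $L_zL_z^*$ multiplies the entry $W_{il}$ by $2(\sigma_i^2+\sigma_l^2)$. This number is zero if $i,l>k$, and otherwise it lies in $[2\sigma_k^2,4\sigma_1^2]$. Since $\Ran L_z=\Ran L_zL_z^*$, we obtain (a), with dimension $n^2-(n-k)^2$. Since the nonzero eigenvalues of $L_zL_z^*$ are the eigenvalues of $L_z^*L_z$ on $H_z$, we obtain (b).

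If $k=r$, then (a) gives $\dim\ker L_z=k^2$. The kernel contains the space $\{zK:K^*=-K\}$, which has this dimension, so the two coincide. As $\langle w,zK\rangle=\langle z^*w,K\rangle$, a matrix $w$ is orthogonal to the kernel exactly when $z^*w$ is Hermitian.
\end{proof}

\section{Proofs for Section \ref{sec:lip}}
\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}
\begin{proof}
We leave (v) and (iv) to the end.

\medskip\noindent\emph{Parts (i) and (ii).}
The definitions give $a_0\le a_2(z)\le a_1(z)$. If $W=L_zw\ne0$, then $\pi(z+tw)-\pi(z)=t(W+tww^*)$. Since $q$ is scale invariant and continuous at $W$,
\[
a_1(z)\le\lim_{t\to0}q(W+tww^*)=q(W).
\]
Hence $a_1(z)\le a(z)$. On the other hand, by \eqref{chord} each nonzero difference $\pi(x)-\pi(y)$ lies in some $T_c$ with $c\ne0$, so $a_0\ge\inf_{c\ne0}a(c)$. These inequalities prove both parts.

\medskip\noindent\emph{Part (iii).}
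Let $\Ran U_1=\Ran z$, let $W\in T_z$ and let $B$ be Hermitian. Because $U_2^*WU_2=0$,
\[
\langle B,W\rangle=\langle U_1^*BU_1,U_1^*WU_1\rangle+2\langle U_2^*BU_1,U_2^*WU_1\rangle=\Phi_U(B)^T\Phi_U(W).
\]
Taking $B=W$ shows that $\Phi_U:T_z\to\R^{2nk-k^2}$ is an isometry, which is onto since the dimensions agree. Taking $B=A_j$ gives $\|\A(W)\|^2=\Phi_U(W)^TQ_z\Phi_U(W)$. So $a(z)$ is the least eigenvalue of $Q_z$.

\medskip\noindent\emph{Part (vi).}
The matrix $F_j$ is symmetric, and $F_j\mu(\hat z)=\mu(A_j\hat z)$. By \eqref{lyap}, for $w\in\nk$,
\[
\|\A(L_{\hat z}w)\|^2=4\sum_{j=1}^m\langle A_j\hat z,w\rangle^2=\mu(w)^T\hat Q_z\,\mu(w).
\]
Thus $\hat Q_z$ is positive semidefinite and vanishes on the $k^2$-dimensional space $\mu(\ker L_{\hat z})$. Its $2nk-k^2$ largest eigenvalues are therefore those of its restriction to the orthogonal complement $\mu(H_{\hat z})$, and the least of these is $\hat a(z)$.

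\medskip\noindent\emph{Part (vii).}
The map $L_{\hat z}$ is a bijection from $H_{\hat z}$ onto $T_{\hat z}=T_z$. For a unit vector $w\in H_{\hat z}$, Proposition \ref{prop:L}(b) gives
\[
2\sigma_k(z)^2\,q(L_{\hat z}w)\le\|\A(L_{\hat z}w)\|^2\le4\sigma_1(z)^2\,q(L_{\hat z}w).
\]
Minimize over $w$, and use $\sigma_1(z)\le\|z\|$.

\medskip\noindent\emph{Parts (viii) and (ix).}
By Proposition \ref{prop:L}(a), $T_x$ depends only on $\Ran x$ and grows with it. Each such range lies in an $r$-dimensional subspace of $\C^n$, so (i) becomes
\begin{align}\label{stiefel}
a_0=\inf_{x^*x=I_r}a(x).
\end{align}
By (iii), this is the infimum of $\lambda_{2nr-r^2}(Q_U)$ over the compact group $U(n)$. The entries of $Q_U$, and hence its eigenvalues, are continuous in $U$, so the infimum is attained. This proves (viii). For (ix), apply (vii) in \eqref{stiefel}, where all singular values of $x$ equal $1$.

\medskip\noindent\emph{Part (v).}
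A matrix has rank at most $k$ exactly when it is equivalent to $[x'|0]$ with $x'\in\nk$. Deleting the zero columns changes neither $\beta$ nor, by \eqref{dformula}, the distance $d$. We may therefore assume that $r=k$ and $z=\hat z$.

Let $x\ne y$ be aligned, and put $c=\frac12(x+y)$ and $w=x-y$. Then \eqref{daligned}, \eqref{chord} and $x^*y=y^*x$ give the exact identities
\begin{align}\label{key}
\rho(x,y)=\frac{\|\A(L_cw)\|^2}{4\|c\|^2\|w\|^2},\qquad c^*w=\tfrac12(x^*x-y^*y).
\end{align}

For the upper bound, take a unit vector $v\in H_z$ attaining $\hat a(z)$. The matrix $z^*(z+tv)$ is Hermitian by Proposition \ref{prop:L}(c), and it is positive definite for small $t$. So \eqref{key} applies to the pair $z+tv,\,z$, with $c=z+\frac t2v$ and $w=tv$. Letting $t\to0$ yields
\[
\hat a_2(z)\le\hat a_1(z)\le\frac{\hat a(z)}{4\|z\|^2}.
\]

For the lower bound, choose inequivalent pairs $x_i,y_i$ with $d(x_i,z)\to0$, $d(y_i,z)\to0$ and $\rho(x_i,y_i)\to\hat a_2(z)$. Taking representatives aligned with $z$, we have $x_i,y_i\to z$ by \eqref{daligned}. Now replace $y_i$ by a representative aligned with $x_i$. By Proposition \ref{prop:align} this does not increase $\|x_i-y_i\|$. The midpoints $c_i$ therefore tend to $z$, and they have full rank for large $i$. The second identity in \eqref{key} and Proposition \ref{prop:L}(c) show that $x_i-y_i\in H_{c_i}$. The first identity then gives
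\[
\rho(x_i,y_i)\ge\frac{\hat a(c_i)}{4\|c_i\|^2}.
\]
By (vi), $\hat a$ is continuous on the matrices of full rank. Hence $\hat a_2(z)\ge\hat a(z)/(4\|z\|^2)$.

\medskip\noindent\emph{Part (iv).}
Let $r=1$. The two-sided bound is (vii), and with (ii) it gives $\inf_{\|x\|=1}\hat a(x)\ge2a_0$. If $a_0=0$, then since \eqref{stiefel} is attained there are $c,w$ with $L_cw\ne0$ and $\A(L_cw)=0$. By \eqref{chord}, the points $c\pm\frac12w$ have different images under $\pi$ and the same image under $\beta$. So generalized phase retrievability forces $a_0>0$.

Let $r>1$. For $0<t<1$ put $\hat z_t=[\sqrt{1-t^2}\,e_1\,|\,te_2]$ and $z_t=[\hat z_t|0]\in\nr$, so that $\|z_t\|=1$. The unit vector $w=[0|e_2]$ is horizontal at $\hat z_t$, since $\hat z_t^*w=\diag(0,t)$, and $L_{\hat z_t}w=2te_2e_2^*$. Using (v),
\[
4\hat a_0\le4\hat a_2(z_t)=\hat a(z_t)\le4t^2\|\A(e_2e_2^*)\|^2.
\]
Letting $t\to0$ completes the proof.
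\end{proof}

\begin{thebibliography}{99}

\bibitem{BCE}
{\sc R.~Balan, P.~Casazza, and D.~Edidin}, {\em On signal reconstruction without phase}, Appl. Comput. Harmon. Anal., 20 (2006), pp.~345--356.

\bibitem{BD}
{\sc R.~Balan and C.~B. Dock}, {\em Lipschitz analysis of generalized phase retrievable matrix frames}, arXiv:2109.14522 (September 2021).

\bibitem{BZ}
{\sc R.~Balan and D.~Zou}, {\em On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem}, Linear Algebra Appl., 496 (2016), pp.~152--181.

\bibitem{BJL}
{\sc R.~Bhatia, T.~Jain, and Y.~Lim}, {\em On the Bures--Wasserstein distance between positive definite matrices}, Expo. Math., 37 (2019), pp.~165--191.

\bibitem{CIM}
{\sc J.~Cahill, J.~W. Iverson, and D.~G. Mixon}, {\em Towards a bilipschitz invariant theory}, arXiv:2305.17241 (2023).

\bibitem{CI}
{\sc J.~A. Ch\'avez-Dom\'inguez and J.~I. Isu}, {\em Phase retrievability of super operators and measurements}, arXiv:2607.26474 (2026).

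\bibitem{EM}
{\sc Y.~C. Eldar and S.~Mendelson}, {\em Phase retrieval: Stability and recovery guarantees}, Appl. Comput. Harmon. Anal., 36 (2014), pp.~473--494.

\bibitem{HMW}
{\sc T.~Heinosaari, L.~Mazzarella, and M.~M. Wolf}, {\em Quantum tomography under prior information}, arXiv:1109.5478 (2011).

\bibitem{LLZ}
{\sc Y.~Luo, X.~Li, and A.~R. Zhang}, {\em On geometric connections of embedded and quotient geometries in Riemannian fixed-rank matrix optimization}, arXiv:2110.12121 (2021).

\bibitem{MA}
{\sc E.~Massart and P.-A. Absil}, {\em Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices}, SIAM J. Matrix Anal. Appl., 41 (2020), pp.~171--198.

\bibitem{NPSY}
{\sc D.~Needell, Y.~Plan, T.~Szczepanski, and \"O.~Y{\i}lmaz}, {\em Stable phase retrieval from operator measurements}, arXiv:2611.27085 (2026).

\bibitem{PHH}
{\sc H.~Peng, D.~Han, and M.~Huang}, {\em The condition number in phase retrieval from intensity measurements}, arXiv:2506.22053 (2025).

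\bibitem{Qad}
{\sc Y.~Qaddura}, {\em A max filtering local stability theorem with application to weighted phase retrieval and cryo-EM}, arXiv:2403.14042 (2024).

\bibitem{Sch}
{\sc P.~H. Sch\"onemann}, {\em A generalized solution of the orthogonal Procrustes problem}, Psychometrika, 31 (1966), pp.~1--10.

\bibitem{SX}
{\sc M.~Sun and Z.~Xu}, {\em Optimal condition numbers in low-rank positive semidefinite matrix sensing}, arXiv:2608.22418 (2026).

\bibitem{WX}
{\sc Y.~Wang and Z.~Xu}, {\em Generalized phase retrieval: Measurement number, matrix recovery and beyond}, Appl. Comput. Harmon. Anal., 47 (2019), pp.~423--446.

\bibitem{ZHVZ}
{\sc S.~Zheng, W.~Huang, B.~Vandereycken, and X.~Zhang}, {\em Riemannian optimization using three different metrics for Hermitian PSD fixed-rank constraints: An extended version}, arXiv:2204.07830 (2022).

\end{thebibliography}
\end{document}
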